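\documentclass{article}
\usepackage{amssymb,amsthm,amsmath}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\theoremstyle{definition}
\newtheorem*{xrem}{Remark}

\def\Ex{\mathbb E}
\def\er{\mathbb R}
\def\Pr{\mathbb P}
\def\ve{\varepsilon}
\def\cale{{\mathcal E}}

\begin{document}

\title{Weak and strong moments of unconditional log-concave vectors:\\
a short proof of Lata{\l}a's bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Lata{\l}a showed that strong moments of an isotropic, unconditional, log-concave vector are
bounded, up to a universal constant, by its weak moments plus the mean norm of the product
exponential vector. We give a short proof that needs neither majorizing measures nor
transportation of measure. It combines a resampling scheme of Zhang with an elementary estimate
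for translates of the exponential distribution.
\end{abstract}

\section{Introduction}

Consider a random vector $X$ in $\er^n$, a norm $\|\ \|$ and a number $p\geq 1$. The strong
moment $(\Ex\|X\|^p)^{1/p}$ is at least as large as the weak moment
\[
\sigma_p(X)=\sup_{\|t\|_*\leq 1}(\Ex|\langle t,X\rangle|^p)^{1/p}.
\]
We are interested in reverse bounds with an additional term that does not depend on $p$.

Recall that $X$ is \emph{log-concave} if its law $\mu$ satisfies
$\mu(\lambda A+(1-\lambda)B)\geq\mu(A)^\lambda\mu(B)^{1-\lambda}$ for all nonempty compact
sets $A,B$ and $0<\lambda<1$. It is \emph{unconditional} if changing signs of coordinates
preserves $\mu$, and \emph{isotropic} if its covariance matrix is the identity. For vectors
with these three properties the main theorem of Lata{\l}a \cite{La} states that
\begin{equation}
\label{main}
(\Ex\|X\|^p)^{1/p}\leq C\big(\Ex\|\cale\|+\sigma_p(X)\big),
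\end{equation}
where $\cale$ has independent symmetric exponential coordinates of variance one.

This note contains a short proof of \eqref{main}. We show that, after a change of density, a
norming functional can be replaced by a random functional that carries only $O(p)$ units of
information about the vector, at an average loss of $C\Ex\|\cale\|$. Such a functional is
controlled by $\sigma_p(X)$. Only textbook properties of mutual information and of log-concave
densities are used without proof.

Section 2 describes the earlier approaches, says what we borrow from them and collects the tools.
In Section 3 we prove \eqref{main} and recall its consequence for spaces of finite cotype.

\subsection*{Notation}
The letter $C$ stands for universal constants, not necessarily the same each time, and
$C(q,\beta)$ for constants depending on $q$ and $\beta$ alone. The $\ell_r$ norm of
$x\in\er^n$ is written $|x|_r$, and
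\[
W(x)=\sum_{i=1}^n\min\{|x_i|,x_i^2\}.
\]
It is convenient to work with $\xi=\sqrt2\,\cale$, whose law $\nu$ has the density
$2^{-n}e^{-|x|_1}$. The symmetric random signs $\ve,\ve_1,\ve_2,\ldots$ are independent of each
other and of all other variables.

\section{Known results}

The proof in \cite{La} is a chaining argument. It rests on Talagrand's majorizing measure theorem
for exponential processes \cite{Ta}, which carries most of the difficulty. A second route comes
from two recent theorems. The first settles the conjecture discussed in \cite{La}.

\begin{thm}[Zhang \cite{Zhang}]
\label{zhang}
Every log-concave vector $X$ satisfies
$(\Ex\|X\|^p)^{1/p}\leq\Ex\|X\|+(2+2e)\sigma_p(X)$ for all norms and all $p\geq1$.
\end{thm}

\begin{thm}[Zhao \cite{Zhao}, as stated in {\cite[Theorem 1.2]{BM}}]
\label{zhao}
Let $U,V$ be centered vectors in $\er^n$ with $U$ log-concave and
$\Ex e^{\langle\theta,V\rangle}\leq\Ex e^{\langle\theta,U\rangle}$ for all $\theta$.
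Then $\Ex f(V)\leq\Ex f(64U)$ for every convex $f\colon\er^n\to\er$.
\end{thm}

Together with Proposition \ref{BN} below, these two results imply \eqref{main}. Zhang's proof
uses displacement convexity of entropy and a telescoping sum. The proof of Theorem \ref{zhao} in
\cite{BM} uses a minimax theorem, Kantorovich duality, the Pr\'ekopa--Leindler inequality and two
more telescoping sums. We neither use nor reprove these theorems, which cover general log-concave
laws.

We do borrow the scheme of \cite[Proposition 2.2]{Zhang}: fix the law of a random index, restrict
its mutual information with the vector, resample it and telescope. Zhang credits the resampling
step to Hu, Wang and Wu \cite{HWW}. Indices with a prescribed law go back to Fernique \cite{Fe};
for information-theoretic and Bayesian proofs of the Gaussian majorizing measure theorem see Liu
\cite{Liu} and Zadik \cite{Za}.

Our change is in the vector from which the index is resampled. Zhang interpolates two conditional
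laws along a transport coupling. We just translate $\xi$ by a multiple of the conditional mean of
the other vector. The cost of a translation is explicit, as in Talagrand's proof of the dual
Sudakov inequality (see \cite[Section 3.3]{LT}). Moreover, conditional means are controlled by the
Laplace transform alone. So one telescoping sum gives both the passage from $X$ to $\cale$ and
the reduction to weak moments.

As in \cite{La}, log-concavity enters only through an estimate of Bobkov and Nazarov. We include
its proof for completeness.

\begin{prop}[\cite{BN}]
\label{BN}
If $X$ is isotropic, unconditional and log-concave, then
$\Ex e^{\langle\theta,X\rangle}\leq\Ex e^{\sqrt3\langle\theta,\xi\rangle}$ for all
$\theta\in\er^n$.
\end{prop}

\begin{proof}
By Borell's theorem \cite{Bo} the marginals of $X$ have log-concave, hence bounded, densities.
The density of $|X_i|$ is continuous at $0$ and attains there its maximum $\kappa_i$. Thus
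$1=\Ex X_i^2\geq\int_0^{1/\kappa_i}2v(1-\kappa_iv)\,dv=1/(3\kappa_i^2)$, that is,
$\kappa_i\geq1/\sqrt3$. The function
\[
G(u)=\Pr(|X_i|\geq u_i\mbox{ for all }i)=2^n\Pr(X\in u+[0,\infty)^n),\qquad u\in[0,\infty)^n,
\]
is log-concave and $G(0)=1$. Since the two-dimensional marginal densities are bounded,
$G(su)=1-s\sum_i\kappa_iu_i+o(s)$ as $s\downarrow0$. Therefore
\[
G(u)\leq\lim_{s\downarrow0}G(su)^{1/s}=e^{-\sum_i\kappa_iu_i}
\leq\Pr(\sqrt3|\xi_i|\geq u_i\mbox{ for all }i).
\]
Write $\cosh(\theta_iv)=\rho_i([0,v])$ for $v\geq0$, with positive measures $\rho_i$. Integration
against $\rho_1\otimes\dots\otimes\rho_n$ gives
$\Ex\prod_i\cosh(\theta_iX_i)\leq\Ex\prod_i\cosh(\sqrt3\theta_i\xi_i)$. By unconditionality this
is the assertion.
\end{proof}

Finally we recall the mutual information. Let $V$ be a random vector with law $P$, and let $\tau$
take values in a finite set $T$. Put $\pi_t=\Pr(\tau=t)$, ignore the values with $\pi_t=0$, and
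let $P_t$ be the law of $V$ given $\tau=t$. Then
\[
I(\tau;V)=\sum_t\pi_tD(P_t\|P)\in[0,\log\#T],
\]
where $D(P\|Q)=\int\log\frac{dP}{dQ}\,dP$ is the relative entropy. We need three standard
consequences of Jensen's inequality (see e.g.\ \cite{PW}).
\begin{itemize}
\item[(I1)] $I(\tau;V)\leq\sum_t\pi_tD(P_t\|Q)$ for every probability measure $Q$.
\item[(I2)] If $\tau$ and $U$ are conditionally independent given $V$, then
$I(\tau;U)\leq I(\tau;V)$.
\item[(I3)] If the negative part of $f(\tau,V)$ is integrable, then
\[
\Ex f(\tau,V)\leq I(\tau;V)+\sum_t\pi_t\log\Ex e^{f(t,V)}.
\]
\end{itemize}

\section{Unconditional case}

\begin{thm}[{\cite[Theorem 3.1]{La}}]
\label{uncond}
Inequality \eqref{main} holds with a universal constant $C$ for every isotropic, unconditional,
log-concave vector $X$ in $\er^n$, every norm on $\er^n$ and every $1\leq p<\infty$.
\end{thm}

We first bound the information that a translation of $\xi$ can create.

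\begin{lem}
\label{shift}
Let $\tau$ take values in a finite set $T$ and have any joint distribution with $\xi$. Then for
any vectors $(z_t)_{t\in T}$ in $\er^n$,
\[
I(\tau;\xi+z_\tau)\leq2I(\tau;\xi)+\Ex W(z_\tau).
\]
\end{lem}

\begin{proof}
For $v\geq0$ direct integration gives
\[
g(v):=\Ex e^{|\xi_1\pm v|-|\xi_1|}=\tfrac23e^{v}+\tfrac13e^{-2v}\leq e^v.
\]
Also $g(0)=1$, $g'(0)=0$ and $(\log g)''\leq g''/g\leq2$, so $g(v)\leq e^{v^2}$. By independence
of the coordinates,
\begin{equation}
\label{cost}
\log\Ex e^{|\xi+z|_1-|\xi|_1}\leq W(z),\qquad z\in\er^n.
\end{equation}
Given $\tau=t$, let $h_t$ be the density of $\xi$ with respect to $\nu$. The corresponding density
of $\xi+z_t$ is $h_t(x-z_t)e^{|x|_1-|x-z_t|_1}$. Hence (I1) with $Q=\nu$ yields
\[
I(\tau;\xi+z_\tau)\leq\Ex\log h_\tau(\xi)+\Ex\big(|\xi+z_\tau|_1-|\xi|_1\big).
\]
The first term equals $I(\tau;\xi)$. By (I3) and \eqref{cost} the second is at most
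$I(\tau;\xi)+\Ex W(z_\tau)$.
\end{proof}

The next statement takes the place of the majorizing measure theorem.

\begin{prop}
\label{select}
Let $T\subset\er^n$ be finite and nonempty, let $r>0$, and let $Y$ be a random vector with
\begin{equation}
\label{laplaceY}
\log\Ex e^{\langle\theta,Y\rangle}\leq r+\tfrac12|\theta|_2^2\quad\mbox{for }|\theta|_\infty\leq1.
\end{equation}
Then
\[
\Ex\max_{t\in T}\langle t,Y\rangle\leq20\,\Ex\max_{t\in T}\langle t,\xi\rangle
+\sup_{I(\tau;Y)\leq3r}\Ex\langle\tau,Y\rangle,
\]
where the supremum is over $T$-valued variables $\tau$ coupled with $Y$.
\end{prop}

\begin{proof}
Let $\pi$ be the law of a maximizer of $\langle t,Y\rangle$ over $t\in T$. Taking suprema over
couplings in which $\tau$ has law $\pi$, define
\[
a(s)=\sup_{I(\tau;Y)\leq s}\Ex\langle\tau,Y\rangle,\qquad
b(s)=\sup_{I(\tau;\xi)\leq s}\Ex\langle\tau,\xi\rangle.
\]
We claim that
\begin{equation}
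\label{step}
a(9s)+20b(s)\leq a(3s)+20b(3s)\quad\mbox{for }s\geq r.
\end{equation}

Take two such couplings, with $I(\tau;Y)\leq9s$ and $I(\tau;\xi)\leq s$. Realize them with the same
$\tau$, so that $Y$ and $\xi$ are conditionally independent given $\tau$. Put
\[
y_t=\Ex(Y\,|\,\tau=t),\qquad Z=\xi+y_\tau/20.
\]
Let $\theta_t$ be obtained by truncating each coordinate of $y_t$ to $[-1,1]$. Then
$|\theta_t|_2^2\leq\langle\theta_t,y_t\rangle=W(y_t)$, so by (I3) and \eqref{laplaceY},
\[
\Ex W(y_\tau)=\Ex\langle\theta_\tau,Y\rangle\leq9s+r+\tfrac12\Ex W(y_\tau).
\]
Thus $\Ex W(y_\tau/20)\leq\Ex W(y_\tau)/20\leq s$, and Lemma \ref{shift} gives $I(\tau;Z)\leq3s$.

Now use $Z$ and independent randomness to draw $\tau'$ from the conditional law of $\tau$ given $Z$.
The pairs $(\tau',Z)$ and $(\tau,Z)$ have the same distribution. So $\tau'$ has law $\pi$, and by
(I2) both $I(\tau';Y)$ and $I(\tau';\xi)$ are at most $3s$. As $Z$ is a function of $(\tau,\xi)$,
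the variables $\tau'$ and $Y$ are conditionally independent given $\tau$, whence
$\Ex\langle\tau',y_\tau\rangle=\Ex\langle\tau',Y\rangle$. Therefore
\begin{align*}
\Ex\langle\tau,Y\rangle+20\Ex\langle\tau,\xi\rangle
&=20\Ex\langle\tau,Z\rangle=20\Ex\langle\tau',Z\rangle\\
&=\Ex\langle\tau',Y\rangle+20\Ex\langle\tau',\xi\rangle\leq a(3s)+20b(3s),
\end{align*}
which proves \eqref{step}.

By \eqref{step} the sequence $a(3^{k+1}r)-20b(3^kr)$, $k\geq0$, is nonincreasing. Its first term
is at most $a(3r)$, since the independent coupling shows that $b(r)\geq0$. To conclude, note that
$b(3^kr)\leq\Ex\max_{t\in T}\langle t,\xi\rangle$, and that
$a(3^{k+1}r)=\Ex\max_{t\in T}\langle t,Y\rangle$ as soon as $3^{k+1}r\geq\log\#T$.
\end{proof}

It remains to pass from means to $p$-th moments, which we do by a change of density.

\begin{proof}[Proof of Theorem \ref{uncond}]
For $|\theta|_\infty\leq1$ Proposition \ref{BN} gives
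$\Ex e^{\langle\theta,X/3\rangle}\leq\prod_i(1-\theta_i^2/3)^{-1}\leq e^{|\theta|_2^2/2}$.
After rescaling it is therefore enough to prove \eqref{main} for an arbitrary random vector $X$
such that
\begin{equation}
\label{laplaceX}
\log\Ex e^{\langle\theta,X\rangle}\leq\tfrac12|\theta|_2^2\quad\mbox{for }|\theta|_\infty\leq1.
\end{equation}
Approximating the norm from below, we may assume that $\|x\|=\max_{t\in T}\langle t,x\rangle$ for
a finite symmetric set $T$. The number $m=(\Ex\|X\|^p)^{1/p}$ is finite by \eqref{laplaceX}, and we
may assume that $m>0$. Put $w=\|X\|/m$, so that $\Ex w^p=1$, and define the law of a vector $Y$ by
\[
\Ex f(Y)=\Ex\Big[w^pf\Big(\frac{X}{\max\{1,w\}}\Big)\Big].
\]
Observe that $0<\|Y\|\leq m$ almost surely. For every real $u$ we have
\[
w^pe^{u/\max\{1,w\}}\leq e^u+e^pw^p.
\]
Indeed, this is clear if $w\leq1$ or $w\geq u/p$, and between these two values $w^pe^{u/w}$
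decreases in $w$. Hence
$\Ex e^{\langle\theta,Y\rangle}\leq\Ex e^{\langle\theta,X\rangle}+e^p$, so \eqref{laplaceY} holds
with $r=2p$. Proposition \ref{select} provides a $T$-valued $\tau$ with
\[
I(\tau;Y)\leq6p\quad\mbox{and}\quad\Ex\big(\|Y\|-\langle\tau,Y\rangle\big)\leq M:=21\Ex\|\xi\|.
\]

Let $R(t,y)=(M+|\langle t,y\rangle|)/\|y\|$. On the one hand,
\[
-\log R(\tau,Y)\leq\frac1{R(\tau,Y)}-1\leq\frac{\|Y\|-\langle\tau,Y\rangle}{M},
\]
so $\Ex\log R(\tau,Y)\geq-1$. On the other hand, for each fixed $t\in T$ the definition of $Y$
gives
\[
(\Ex R(t,Y)^p)^{1/p}\leq\frac1m\Big(\Ex\big(M\max\{1,w\}+|\langle t,X\rangle|\big)^p\Big)^{1/p}
\leq\frac{2M+\sigma_p(X)}{m}.
\]
Applying (I3) to $f=p\log R$ we get
\[
-p\leq6p+p\log\frac{2M+\sigma_p(X)}{m}.
\]
Thus $m\leq e^7\big(42\sqrt2\,\Ex\|\cale\|+\sigma_p(X)\big)$.
\end{proof}

\begin{xrem}
It is noted in \cite{La} that \eqref{main} extends to any vector $X$, log-concave or not, such that
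$\Ex|\langle t,X\rangle|^q\leq\alpha^q\Ex|\langle t,\cale\rangle|^q$ for all $t\in\er^n$ and
$q\geq1$; the constant then depends on $\alpha$. Our proof gives this too, because expanding the
exponential shows that $\ve X/(2\alpha)$ satisfies \eqref{laplaceX}.
\end{xrem}

The comparison of weak and strong moments under a cotype assumption, now also a special case of
Theorem \ref{zhang}, follows exactly as in \cite{La}.

\begin{cor}[{\cite[Corollary 3.2]{La}}]
If $(\er^n,\|\ \|)$ has cotype $q\in[2,\infty)$ with constant at most $\beta$, then every
unconditional log-concave vector $X$ in $\er^n$ satisfies
\[
(\Ex\|X\|^p)^{1/p}\leq C(q,\beta)\big(\Ex\|X\|+\sigma_p(X)\big),\qquad p\geq1.
\]
\end{cor}

\begin{proof}
Discard the coordinates that vanish almost surely and rescale the others, together with the norm,
to make $X$ isotropic. The Maurey--Pisier theorem \cite{MP} states that in such a space
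$\Ex\|\cale\|\leq C(q,\beta)\Ex\|(\ve_i)_i\|$. Log-concavity gives $\Ex|X_i|\geq1/C$, so the
contraction principle and Jensen's inequality yield
\[
\Ex\|(\ve_i)_i\|\leq C\Ex\|(\ve_i\Ex|X_i|)_i\|\leq C\Ex\|(\ve_i|X_i|)_i\|=C\Ex\|X\|.
\]
Now apply Theorem \ref{uncond}.
\end{proof}

\end{document}
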